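# Assuming SIS, a Classical Generative Model Does Not Suffice to Efficiently Certify Test Examples in the Quantum Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Barooti, Głuch and Urbanke proposed to defend a classifier by making an adversary who receives quantum samples prove that the test examples are properly distributed. Their verifier holds a generative model within Hellinger distance $\eta$ of the truth. The analysis needs this model to prepare quantum samples, yet the intended applications include ordinary generative networks. We show that this gap cannot be closed in general if the Short Integer Solution (SIS) problem is hard for quantum computers.

We construct a classical generative model in which each output bit depends on at most four seed bits. Consider any protocol for it in which the verifier and the honest prover run in quantum polynomial time and only the prover receives quantum samples. If honest runs reproduce every distribution within distance $\eta$ of the model, then an efficient attack raises the risk from $\epsilon$ to almost $1$ without being detected. Here $\eta$ and $\epsilon$ are at least inverse polynomial. If honest runs may err by $h\le\eta$, we determine the optimal adversarial risk up to a negligible term. It is about $1-(1-\epsilon)h^2/\eta^2$, and it is attained by a classical verifier who tosses a coin to decide whether to trust the prover.

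## 1 Introduction

An adversary who controls the test examples does not have to perturb them. It can wait for a misclassified example and submit that one. Defenses against such unrestricted adversaries must change the rules in some way. For instance, Goldwasser et al. [2020] let the learner see the test set in advance and abstain on part of it.

Barooti, Głuch and Urbanke [2021, 2023] change what nature provides. The adversary receives *qsamples* $\sum_x\sqrt{\mathcal D(x)}|x\rangle$ and must convince the learner that the examples it delivers are distributed almost according to $\mathcal D$. The learner holds a circuit $C$ whose output distribution $\mathcal D_C$ is $\eta$-close to $\mathcal D$. In their basic protocol an honest prover delivers exact samples of $\mathcal D$, while an i.i.d. pure-state prover who is accepted can move the distribution by only $O(\eta)$. They interpret this as a reduction from adversarial robustness to generative modeling and robustness to distributional shift.

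The analysis in the 2021 paper takes the state prepared by $C$ to be the qsample of $\mathcal D_C$. The same paper suggests that $C$ may be a classical circuit, such as a generative neural network (see its footnotes 2 and 3). These are different requirements, because a classical circuit leaves its output entangled with its seed. A general efficient method for erasing the seed would put SZK inside BQP [Aharonov and Ta-Shma, 2003].

That observation does not settle the matter. The verifier needs only to *test* qsamples. It can ask for many copies, compare them with each other, and interact with a prover who owns real ones. One could therefore hope for a better protocol that works with every generative model.

We prove that no efficient protocol does, assuming the quantum hardness of SIS. For the model we construct, and a verifier without trusted qsamples, quantum communication and interaction do not improve on a classical coin toss. The results for circuits that do prepare qsamples are unaffected.

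The main step is a statement about quantum states. Under SIS, there is a distribution with a *public* sampler whose qsamples behave, for efficient observers holding any polynomial number of copies, as if the unordered set of their first $\lambda$-bit blocks had been measured.

Earlier results of this kind concern different settings. Cavalar et al. [2025] show that one-way functions prevent efficient testing of high-entropy samplable distributions from classical samples, and they prove a related result for mixed states. Their classical bound covers even the uniform distribution, whose qsample is easy to test, so it is precisely the barrier that qsamples are meant to overcome. Pseudorandom states [Ji et al., 2018], random subset states [Giurgica-Tiron and Bouland, 2023; Jeronimo et al., 2023] and multi-copy compilers [Ananth and Goldin, 2025; Çakan et al., 2025] hide coherence through secret phases or a secret support. We can use neither, since a qsample has nonnegative amplitudes and is determined by the circuit that the verifier holds. Closest in spirit is the attack of Liu et al. [2023] on lattice-based quantum money, where a verifier with a bounded set of short vectors cannot recognize a lattice superposition. Our verifier may request arbitrarily many polynomially bounded copies after the model has been fixed.

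Several tools are borrowed. The Fourier transform from noisy codewords to SIS solutions is due to Regev [2005] and Stehlé et al. [2009]. The tag-indexed matrices and their partial trapdoors come from Cash et al. [2010]. The principle that detecting a superposition lets one move between its branches is due to Aaronson et al. [2020], and was applied in cryptography by Hhan et al. [2023]. Withholding a small set of tags resembles blind unforgeability [Alagic et al., 2020]. The reduction to four seed bits uses the encodings of Ishai and Kushilevitz [2002] and Applebaum et al. [2006].

## 2 Preliminaries

The security parameter is $\lambda$, assumed large. QPT means quantum polynomial time, and $\mathrm{negl}$ denotes a negligible function. All parameters are efficiently computable, and we suppress negligible errors in implementing gates.

The qsample of $\mathcal D$ is $|\psi_{\mathcal D}\rangle=\sum_x\sqrt{\mathcal D(x)}|x\rangle$. The Hellinger distance is given by $1-d_H^2(\mathcal P,\mathcal Q)=\sum_x\sqrt{\mathcal P(x)\mathcal Q(x)}$. We put
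$$\tau(h)=1-(1-h^2)^2=2h^2-h^4,$$
which is increasing on $[0,1]$. If $\mathcal P$ is $\mathcal Q$ conditioned on an event of probability $\rho$, then $\tau(d_H(\mathcal P,\mathcal Q))=1-\rho$. If $\mathcal P$ is supported in a set $S$, then Cauchy–Schwarz gives
$$\mathcal Q(S^c)\le\tau(d_H(\mathcal P,\mathcal Q)).\tag{1}$$

For a positive integer constant $a$, set
$$k=\lambda^{2a+2},\qquad m=\lambda^2,\qquad d=\lambda m,\qquad \beta=q/\lambda^a,$$
where $q$ is the least power of two exceeding $4km$. A *solution* for a matrix $B$ over $\mathbb Z_q$ is an integer vector $z$ with $Bz=0 \bmod q$ and $0<\|z\|_\infty\le\beta$.

**Assumption (SIS).** For some constant $a$, every QPT algorithm finds a solution for a uniform $B\in\mathbb Z_q^{\lambda\times 2d}$ with only negligible probability.

The modulus is polynomial. The assumption follows from the worst-case quantum hardness of approximating the shortest independent vectors problem within polynomial factors [Ajtai, 1996; Micciancio and Regev, 2007].

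**Fact 1 (Micciancio and Peikert, 2012).** One can efficiently sample a matrix $B\in\mathbb Z_q^{\lambda\times m}$, negligibly far from uniform, together with a trapdoor. The trapdoor allows efficient recovery of $(s,e)$ from $B^\top s+e$ for all $s\in\mathbb Z_q^\lambda$ and $e\in\{0,\dots,k\}^m$.

To check our parameters, let $G=I_\lambda\otimes(1,2,\dots,q/2)$ and $B=[B'\mid G-B'Q]$, with $B'$ uniform and $Q$ a uniform binary matrix. The leftover hash lemma gives near-uniformity. Multiplying $(B^\top s+e)^\top$ by $\binom{Q}{I}$ gives $s^\top G$ plus errors of size at most $km<q/4$. This reveals each coordinate of $s$, starting from its least significant bit.

SIS implies quantum-secure one-way functions, and hence the following.

**Fact 2 (see Zhandry, 2016).** Under SIS there is an efficient keyed permutation $\pi_K$ of $\{0,1\}^\lambda$ that no QPT algorithm with classical queries can distinguish from a uniformly random function.

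Elements of $\{0,1\}^\lambda$ are called *tags*. We write $|+\rangle$ for the uniform superposition of all tags, and $|p*\rangle$ for that of the tags extending a prefix $p$. For orthonormal vectors put
$$\mathrm{Sym}(v_1,\dots,v_t)=\frac1{\sqrt{t!}}\sum_{\sigma\in S_t}v_{\sigma(1)}\otimes\dots\otimes v_{\sigma(t)}.$$
For a set $U$ of tags, $|\mathrm{Sym}\,U\rangle$ denotes this state for the corresponding basis vectors.

If none of the given prefixes $p_1,\dots,p_t$ extends another, then $\mathrm{Sym}(|p_1*\rangle,\dots,|p_t*\rangle)$ is efficiently preparable. One creates a superposition of permutations, prepares the permuted product state, and erases the permutation by reading the prefixes.

## 3 Overview

**Model.** A protocol consists of a QPT verifier $\mathbf V$ and a QPT honest prover $\mathbf P$, who may exchange quantum messages. Both know the generative model $C$. The prover also receives $t=\mathrm{poly}(\lambda)$ copies of $|\psi_{\mathcal D}\rangle$. The verifier either rejects or outputs an example $x$. If a protocol returns several examples, we look at a random one.

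Soundness alone is easy to achieve, since $\mathbf V$ can ignore $\mathbf P$ and run $C$. A protocol is useful because its honest output follows the real distribution more closely than the model does.

**Definition 1.** Fix a constant $\alpha_0>0$. A protocol is *$(\eta,h)$-complete* for $C$ if the following holds whenever $d_H(\mathcal D,\mathcal D_C)\le\eta$. The honest prover is accepted with probability at least $\alpha_0$, and the distribution of $x$ conditioned on acceptance is within Hellinger distance $h$ of $\mathcal D$.

Barooti et al. ask for $h=0$. Ignoring the prover achieves $h=\eta$.

**Theorem 1 (Informal).** Assume SIS, and let $\eta\le 1/2$ and $\epsilon$ be at least inverse polynomial. There is a family of classical generative models such that, for $h\le \eta$, every efficient $(\eta,h)$-complete protocol admits an undetected efficient attack on a classifier of standard risk $\epsilon$. The attack achieves risk at least
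$$1-(1-\epsilon)\frac{\tau(h)}{\tau(\eta)}-\mathrm{negl}.$$
It works when $\mathcal D=\mathcal D_C$, and a classical protocol matches the bound.

For $h=0$ essentially every accepted example is misclassified. Even $h=\eta/10$ forces a risk above $98\%$.

**Construction.** An example is a uniform tag $u$ followed by a noisy codeword of a code that depends on $u$. The qsample of this codeword yields a SIS solution associated with $u$, so it acts as a signature on the tag. The sampler is public, but signatures are hard to produce.

**Hidden coherence.** An observer who sees interference between tags can move amplitude from one tag to another, and so forge a signature. With many copies there is a complication: the observer may already hold the signature in another register. We split the tags into $M$ classes and randomize their phases one at a time. Interference between "no copy in this class" and "some copy in this class" gives a forgery. All other interference has size $O((t/M)^{3/2})$, which remains small after summing over the classes. Once the copies lie in distinct classes, we reveal their tags bit by bit.

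**Attack.** The prover now effectively holds a list of tags, and the output tag is either on the list or fresh. A fresh tag cannot respect a pseudorandom restriction of the support. Completeness therefore forces the verifier to take its output from the list. The adversary fills the list with misclassified tags by rejection sampling.

## 4 Limits of Adversarial Robustness Protocols

### 4.1 The Generative Model

A *key* $A$ consists of $2\lambda$ independent uniform blocks $A_{i,b}\in\mathbb Z_q^{\lambda\times m}$, for $1\le i\le\lambda$ and $b\in\{0,1\}$. For a tag $u$ let
$$A_u=[A_{1,u_1}\mid\dots\mid A_{\lambda,u_\lambda}]\in\mathbb Z_q^{\lambda\times d}.$$

Let $\nu_0(j)=\binom kj^2/\binom{2k}k$ for $0\le j\le k$. Obtain $\nu$ by rounding the probabilities of $1,\dots,k$ down to multiples of $2^{-\lambda^2}$ and giving the remaining mass to $0$. The distribution $\mathcal D_A$ is that of
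$$x=(u,\;A_u^\top s+e \bmod q),$$
where $u$ and $s\in\mathbb Z_q^\lambda$ are uniform and $e\sim\nu^{d}$. A classical circuit, computable from $A$ in polynomial time, samples it exactly. Both parties receive $A$.

For a set $R$ of tags, $\mathcal D_A|R$ denotes $\mathcal D_A$ conditioned on $u\in R$. Let $|\psi_u\rangle$ be the qsample of $A_u^\top s+e$, and define the isometry
$$J|u\rangle=|u\rangle|\psi_u\rangle.$$
Thus $|\psi_{\mathcal D_A}\rangle=J|+\rangle$.

Call $A$ *good* if $(s,e)\mapsto A_u^\top s+e$ is injective on $\mathbb Z_q^\lambda\times\{0,\dots,k\}^d$ for every $u$. By Fact 1 applied to $A_{1,0}$ and $A_{1,1}$, all but a negligible fraction of keys are good.

A trapdoor for $A_{i,b}$ lets us apply $J$ coherently to tags with $u_i=b$. We prepare the superpositions over $s$ and $e$, add $A_u^\top s$ to the $e$ register, and erase $s$ using the trapdoor.

**Lemma 1.** There is a negligible $\delta$ such that, for every good $A$ and every $u$, measuring $|\psi_u\rangle$ in the Fourier basis of $\mathbb Z_q^d$ gives a solution for $A_u$ with probability at least $1-\delta^2$.

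*Proof.* Represent residues in $(-q/2,q/2]$. Let $\mu$ be the outcome distribution of a Fourier measurement of $\sum_j\sqrt{\nu(j)}|j\rangle$, and define $\mu_0$ from $\nu_0$ in the same way. By the binomial theorem,
$$\mu_0(z)=\frac{4^k\cos^{2k}(\pi z/q)}{q\binom{2k}k}\le\frac{2k+1}{q}\,e^{-k\pi^2z^2/q^2}.$$
Hence $\mu_0(|z|>\beta)\le(2k+1)e^{-\pi^2\lambda^2}$. Also $\|\sqrt\nu-\sqrt{\nu_0}\|_2^2\le\|\nu-\nu_0\|_1\le2k2^{-\lambda^2}$, so the triangle inequality gives $\mu(|z|>\beta)\le10k2^{-\lambda^2}$. Cauchy–Schwarz gives $\mu(0)\le(k+1)/q\le1/2$.

For good $A$ we have $|\psi_u\rangle=q^{-\lambda/2}\sum_{s,e}\sqrt{\nu^d(e)}|A_u^\top s+e\rangle$. Summing the Fourier characters over $s$ shows that the outcome $z$ has probability
$$q^\lambda\,\mathbf 1[A_uz=0]\prod_{i=1}^d\mu(z_i).$$
The failure probability is therefore at most $q^\lambda(10dk2^{-\lambda^2}+2^{-d})$. This is negligible because $q^\lambda=2^{O(\lambda\log\lambda)}$. ∎

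### 4.2 Hidden Coherence

Fix a QPT distinguisher that receives $A$ and $t$ example registers. Let $W_A$ be its acceptance operator, write $\mathbf J=J^{\otimes t}$, and put
$$W=\mathbb E_A\big[\mathbf J^\dagger W_A\mathbf J\big].$$
This is an operator on $t$ tag registers with $0\le W\le I$. For a nonempty prefix $p$, let $\Pi_p$ project onto the tuples in which at least one tag extends $p$.

**Lemma 2.** Assume SIS. Suppose an efficient procedure, independent of $A$, uses classical randomness to choose a prefix $p$ and a pure state $|\phi\rangle$ with $\Pi_p|\phi\rangle=0$, and outputs both. Then
$$\mathbb E\,\|\Pi_pW|\phi\rangle\|\le\mathrm{negl}.$$

*Proof.* Fix a good key. On one example register, let $\Lambda$ project onto the event that the tag $u$ extends $p$ and the Fourier value of the rest is a solution for $A_u$. Put $\overline\Lambda=(I-\Lambda)^{\otimes t}$.

Both $J$ and $\Lambda$ preserve the tag. By Lemma 1, $(I-\Lambda)J$ therefore has norm at most $\delta$ on the span of the tags extending $p$. Splitting $\Pi_p$ according to the first position whose tag extends $p$ gives $\|\overline\Lambda\mathbf J\Pi_p\|\le t\delta$. Consequently,
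$$\|\Pi_p\mathbf J^\dagger W_A\mathbf J|\phi\rangle\|\le\|(I-\overline\Lambda)W_A\mathbf J|\phi\rangle\|+t\delta.\tag{2}$$

We bound the right side using a SIS solver. Write $W_A=(I\otimes\langle0|)V^\dagger\Pi_{\rm acc}V(I\otimes|0\rangle)$, where $V$ is the distinguisher's circuit with measurements deferred. The solver works as follows.

1. Generate $p$ and $|\phi\rangle$. Cut the SIS matrix into $2\lambda$ blocks. For each $i\le|p|$, replace block $(i,1-p_i)$ by a matrix with a trapdoor. Call the result $A$.
2. Prepare $\mathbf J|\phi\rangle$. This is possible because every tag occurring in $|\phi\rangle$ disagrees with $p$ somewhere, and so selects a block with a trapdoor.
3. Apply $V$, measure the output bit, and apply $V^\dagger$.
4. In each example register, measure the tag and Fourier-measure the rest. Look for a tag $u$ extending $p$ together with a solution for $A_u$.

A tag extending $p$ selects no replaced block. Such a solution, padded with zeros, therefore solves the original instance.

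The solver succeeds with probability at least $\|(I-\overline\Lambda)W_A\mathbf J|\phi\rangle\|^2$. This is the contribution of the branch in which the output bit is $1$ and the ancillas return to $0$. Moreover, $A$ is negligibly far from a uniform key independent of $(p,\phi)$. By SIS, this squared norm has negligible expectation over a uniform key, and by Jensen's inequality so does the norm. Averaging (2) and using the triangle inequality completes the proof, since keys that are not good contribute negligibly. ∎

**Theorem 2 (Hidden Coherence).** Assume SIS. For every polynomial $t$, no QPT algorithm given a uniform key $A$ distinguishes with non-negligible advantage between
$$|\psi_{\mathcal D_A}\rangle^{\otimes t}\qquad\text{and}\qquad J^{\otimes t}|\mathrm{Sym}\,U\rangle,$$
where $U$ is a uniformly random set of $t$ tags.

*Proof.* We compare the expectation of $W$ in $|+\rangle^{\otimes t}$ with its average expectation in $|\mathrm{Sym}\,U\rangle$. Let $M=2^r\ge2t^2$ be polynomially bounded.

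**Measuring short prefixes.** Consider
$$|v_\theta\rangle=M^{-1/2}\sum_{p\in\{0,1\}^r}\theta_p|p*\rangle.$$
Initially all $\theta_p=1$, so $|v_\theta\rangle=|+\rangle$. We replace the phases, one at a time, by independent uniform $2^\lambda$-th roots of unity.

Consider the step for $p$, and fix the other phases. Expand
$$|v_\theta\rangle^{\otimes t}=\sum_{c=0}^t\theta_p^c|\Phi_c\rangle,$$
where exactly $c$ tags extend $p$ in $|\Phi_c\rangle$. Write $\Phi_{\ge j}=\sum_{c\ge j}\Phi_c$ and $\xi=t/M$. The vectors $\Phi_c$ are orthogonal, and their squared norms form the binomial distribution with parameters $t$ and $1/M$. Thus $\|\Phi_1\|^2\le\xi$ and $\|\Phi_{\ge2}\|^2\le\xi^2$.

Randomizing $\theta_p$ removes exactly the cross terms. Their sum is
$$2\,\mathrm{Re}\langle\Phi_{\ge1}|W|\Phi_0\rangle+2\,\mathrm{Re}\langle\Phi_{\ge2}|W|\Phi_1\rangle+\Big(\langle\Phi_{\ge2}|W|\Phi_{\ge2}\rangle-\sum_{c\ge2}\langle\Phi_c|W|\Phi_c\rangle\Big).$$
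The bracket is a difference of two numbers in $[0,\xi^2]$. The whole expression therefore has absolute value at most
$$2\|\Pi_pW|\Phi_0\rangle\|+3\xi^{3/2}.$$

The vector $\Phi_0$ has norm at most $1$ and is annihilated by $\Pi_p$. After normalization it is the $t$-th tensor power of $(M-1)^{-1/2}\sum_{p'\ne p}\theta_{p'}|p'*\rangle$, which is efficiently preparable. Apply Lemma 2 to the procedure that chooses a uniform step and samples the earlier phases. The total change over all $M$ steps is at most
$$M\cdot\mathrm{negl}+3t^{3/2}M^{-1/2}.$$

Randomizing all phases is equivalent to measuring, for every $p$, how many tags extend $p$. Except with probability $t^2/(2M)$, all counts are at most one. In that case the state is $\mathrm{Sym}(|p_1*\rangle,\dots,|p_t*\rangle)$ for uniformly random distinct $r$-bit prefixes.

**Measuring the remaining bits.** Starting from this ensemble, extend the prefixes by one uniform bit at a time, in a fixed order, until all have length $\lambda$. This takes $t(\lambda-r)$ steps.

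Consider a step that extends $p_j$, and condition on the current prefixes. Let $|S_b\rangle$ be the symmetrized state with $p_j$ replaced by $p_jb$. Before the step the state is $(|S_0\rangle+|S_1\rangle)/\sqrt2$. Afterwards it is $|S_b\rangle$ for a uniform bit $b$. The expectation of $W$ changes by $|\mathrm{Re}\langle S_1|W|S_0\rangle|$.

Take $p=p_j1$. Then $\Pi_p|S_1\rangle=|S_1\rangle$. Since the $r$-bit prefixes are distinct, $\Pi_p|S_0\rangle=0$. The change is thus at most $\|\Pi_pW|S_0\rangle\|$, and $|S_0\rangle$ is efficiently preparable. Lemma 2, again applied to a uniform step, shows that the total change is negligible.

We end with $|\mathrm{Sym}\,U\rangle$, where $U$ is uniform conditioned on having distinct $r$-bit prefixes. Removing this condition costs at most $t^2/(2M)$. Altogether the advantage is at most
$$3t^{3/2}M^{-1/2}+t^2/M+\mathrm{negl}.$$
The advantage does not depend on $M$, and $M$ can exceed any given polynomial. It is therefore negligible. ∎

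**Corollary 1.** Assume SIS. Let $R$ be a set of tags of density $\rho\ge1/\mathrm{poly}(\lambda)$, described by a membership circuit that is sampled efficiently and independently of $A$. Even given $A$ and this circuit, $|\psi_{\mathcal D_A|R}\rangle^{\otimes t}$ is computationally indistinguishable from $J^{\otimes t}|\mathrm{Sym}\,U\rangle$ for a uniform $t$-subset $U\subseteq R$.

*Proof.* Apply Theorem 2 with $N=t\lceil\lambda/\rho\rceil$ copies. Measure in each register whether the tag lies in $R$, and keep the first $t$ registers in which it does. In both ensembles, enough registers are found except with negligible probability.

On $|\psi_{\mathcal D_A}\rangle^{\otimes N}$ the result is $|\psi_{\mathcal D_A|R}\rangle^{\otimes t}$. On $J^{\otimes N}|\mathrm{Sym}\,U'\rangle$, the successful registers hold the image of $|\mathrm{Sym}(U'\cap R)\rangle$. For any set $Y$,
$$|\mathrm{Sym}\,Y\rangle=\binom{|Y|}{t}^{-1/2}\sum_{U\subseteq Y,\,|U|=t}|\mathrm{Sym}\,U\rangle\,|\mathrm{Sym}(Y\setminus U)\rangle,$$
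and the second factors are orthonormal. Keeping $t$ registers therefore selects a uniform $t$-subset of $U'\cap R$. By symmetry, this is a uniform $t$-subset of $R$. ∎

### 4.3 Quantum Verifier

Fix a protocol whose prover uses $t$ copies. In the *ideal run*, $A$ is uniform and $\mathbf P$ receives $J^{\otimes t}|\mathrm{Sym}\,U\rangle$ for a uniform $t$-set $U$. Define
$$\alpha=\mathbb P[\text{accept}],\qquad\gamma=\mathbb P[\text{accept and }\mathrm{tag}(x)\notin U].$$

For $\rho$ a multiple of $2^{-\lambda}$, let
$$R_\rho=\{u:\pi_K(u)<\rho2^\lambda\},$$
where strings are read as integers. This set has density exactly $\rho$.

**Lemma 3.** Assume SIS and let $\rho\ge1/\mathrm{poly}(\lambda)$. Choose $A$ and $K$ at random, and run the protocol on copies of $|\psi_{\mathcal D_A|R_\rho}\rangle$. Then
$$\mathbb P[\text{accept}]=\alpha\pm\mathrm{negl},\qquad\mathbb P[\text{accept and }\mathrm{tag}(x)\notin R_\rho]=(1-\rho)\gamma\pm\mathrm{negl}.$$

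*Proof.* Running both parties and testing the output tag is efficient. By Corollary 1 we may replace the prover's input by $J^{\otimes t}|\mathrm{Sym}\,U\rangle$, with $U$ a uniform $t$-subset of $R_\rho$.

We make two more changes of negligible statistical cost. First, generate $A_{1,0}$ and $A_{1,1}$ with trapdoors, so that the experiment can apply $J$ efficiently. Second, generate $U$ by drawing $N=t\lceil\lambda/\rho\rceil$ independent uniform tags and keeping the first $t$ that lie in $R_\rho$.

The experiment is now efficient and uses $\pi_K$ only through $N+1$ classical queries, the last one on the output tag. By Fact 2 we may replace $\pi_K$ by a random function.

Up to the negligible probability of a collision, the $N$ membership bits are then independent of the $N$ tags. So, up to negligible error, the interaction is the ideal run and is independent of the discarded tags. The output tag equals a discarded tag with negligible probability. If the output tag lies in $U$, it lies in $R_\rho$. Any other output tag has not been queried, and lies outside $R_\rho$ with probability $1-\rho$. ∎

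Now let $f$ be any efficiently computable classifier with values in $\{-1,+1\}$. Let $\epsilon$ be a multiple of $2^{-\lambda}$, and define the ground truth by
$$g(x)=\begin{cases}-f(x)&\text{if }\mathrm{tag}(x)\in R_\epsilon,\\ f(x)&\text{otherwise.}\end{cases}$$
The true distribution is $\mathcal D_A$ itself. The generative model is thus perfect, and the standard risk is exactly $\epsilon$.

The cheating prover $\mathbf P^*$ knows $f$ and $g$. On each qsample from nature it measures the single bit $[f(x)\ne g(x)]$. It collects $t$ copies on which this bit is $1$ and runs the honest prover on them. It needs no trapdoor, and $t\lceil\lambda/\epsilon\rceil$ qsamples suffice except with negligible probability.

**Theorem 3 (Optimal Trade-off).** Let $\eta\le1/2$ and $\epsilon<1$ be at least inverse polynomial, let $0\le h\le\eta$, and put
$$r^*=1-(1-\epsilon)\frac{\tau(h)}{\tau(\eta)}.$$

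- **(Attack)** Assume SIS. Let a protocol with QPT verifier and QPT honest prover be $(\eta,h)$-complete for $\mathcal D_A$ for every good $A$. Over random $A$, $K$ and the interaction, $\mathbf P^*$ is accepted with the same probability as the honest prover, up to $\mathrm{negl}$. Moreover,
$$\mathbb P[f(x)\ne g(x)\mid\text{accept}]\ge r^*-\mathrm{negl}.$$
- **(Matching protocol)** For every classical generative model $C$ there is an efficient classical $(\eta,h)$-complete protocol that never rejects. If $f$ has risk $\epsilon$ under $\mathcal D_C$, then no prover achieves risk above $r^*+\mathrm{negl}$.

*Proof.* **Attack.** We first use completeness to bound $\gamma$. Let $\rho$ be $1-\tau(\eta)$ rounded up to a multiple of $2^{-\lambda}$. For every $A$ and $K$,
$$d_H(\mathcal D_A|R_\rho,\;\mathcal D_A)\le\eta.$$
For good $A$, the honest run on $\mathcal D_A|R_\rho$ is therefore accepted with probability at least $\alpha_0$. By (1), it also satisfies
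$$\mathbb P[\text{accept and }\mathrm{tag}(x)\notin R_\rho]\le\tau(h)\,\mathbb P[\text{accept}].$$
Average over $A$ and $K$ and apply Lemma 3. We obtain $\alpha\ge\alpha_0-\mathrm{negl}$ and $(1-\rho)\gamma\le\tau(h)\alpha+\mathrm{negl}$. Since $\tau(\eta)\ge\eta^2$ is at least inverse polynomial,
$$\frac\gamma\alpha\le\frac{\tau(h)}{\tau(\eta)}+\mathrm{negl}.\tag{3}$$

The copies collected by $\mathbf P^*$ are exactly $|\psi_{\mathcal D_A|R_\epsilon}\rangle$. Lemma 3, with densities $\epsilon$ and $1$, shows that both $\mathbf P^*$ and the honest prover are accepted with probability $\alpha\pm\mathrm{negl}$. It also shows that, against $\mathbf P^*$,
$$\mathbb P[\text{accept and }f(x)=g(x)]=(1-\epsilon)\gamma\pm\mathrm{negl}.$$
Dividing by the acceptance probability and using (3) proves the claim.

**Matching protocol.** The prover sends one classical sample. Let $w$ be $1-\tau(h)/\tau(\eta)$ rounded up to a multiple of $2^{-\lambda}$. With probability $w$ the verifier outputs the received string, and otherwise it outputs its own sample from $C$. The risk is at most $w+(1-w)\epsilon\le r^*+2^{-\lambda}$.

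The honest output has distribution $\mathcal Q=w\mathcal D+(1-w)\mathcal D_C$. The triangle inequality in $\mathbb R^2$ gives
$$\sum_x\sqrt{\mathcal D(x)\mathcal Q(x)}=\sum_x\Big\|\Big(\sqrt w\,\mathcal D(x),\sqrt{(1-w)\mathcal D(x)\mathcal D_C(x)}\Big)\Big\|_2\ge\sqrt{w+(1-w)(1-\eta^2)^2}.$$
Hence $\tau(d_H(\mathcal D,\mathcal Q))\le(1-w)\tau(\eta)\le\tau(h)$. ∎

For $h=0$, averaging gives a fixed pair $(A,K)$ for which $\mathbf P^*$ is accepted with probability at least $\alpha_0-\mathrm{negl}$ and the accepted output is almost always misclassified. Its squared Hellinger distance from $\mathcal D_A$ is then at least $1-\sqrt\epsilon-\mathrm{negl}$. This rules out every soundness bound that tends to zero with $\eta$.

**Note (Training data).** Suppose both parties also receive polynomially many classical labeled examples from $\mathcal D_A$, and completeness is required for every value of this training set. Define the ideal run, and the run used for completeness, with the labels of $f$ flipped independently with probability $\epsilon$. Then (3) is unchanged. In the attack, the true labels cost only further classical queries to $\pi_K$ at random tags, so the same hybrids lead to the ideal run. Since $U\subseteq R_\epsilon$, a correctly classified output is accepted with probability at most $\gamma+\mathrm{negl}$. The risk is therefore at least $1-\tau(h)/\tau(\eta)-\mathrm{negl}$, which is still $1-\mathrm{negl}$ for $h=0$.

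### 4.4 Simple Generative Models

One might hope to escape the attack by restricting the generator. We show that neither constant depth nor the absence of discarded qubits is enough.

Call $\mathcal D'_A$ a *re-encoding* of $\mathcal D_A$ if, for good $A$, it is the distribution of $\Gamma_A(x,y)$. Here $x\sim\mathcal D_A$, the string $y$ is independent and uniform, and $\Gamma_A$ is a bijection on bit strings that is efficiently computable in both directions given $A$. The tag of $\Gamma_A(x,y)$ is defined to be the tag of $x$.

The attack in Theorem 3 holds for every re-encoding. Indeed, one obtains the qsample of $\mathcal D'_A|R$ from that of $\mathcal D_A|R$ by appending a uniform superposition and applying $\Gamma_A$ in place. Lemma 3 therefore applies, with the prover first re-encoding its copies and the verifier finally decoding its output. The rest of the proof uses only that the tag is uniform.

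Let $\mathcal H_\ell$ be the set of $\ell\times\ell$ matrices over $\mathbb F_2$ with ones directly below the diagonal and zeros further below.

**Fact 3 (Ishai and Kushilevitz, 2002; see Applebaum et al., 2006).** From a polynomial-size branching program for a Boolean function $F$, one can efficiently construct $L(\omega)\in\mathcal H_\ell$ such that $\ell$ is polynomial, the entries are affine in $\omega$, and $\det L(\omega)=F(\omega)$. Let $X$ be a uniform upper unitriangular matrix. Let $Y$ be independent and uniform among upper unitriangular matrices whose off-diagonal entries vanish outside the last column. Then $XL(\omega)Y$ is uniform among the matrices of $\mathcal H_\ell$ with determinant $F(\omega)$.

**Theorem 4 (Simple Generators).** Under the assumptions of Theorem 3, the attack also holds for a family of generative models of each of the following kinds.

- **(Local)** Polynomial-size classical circuits in which every output bit depends on at most four uniform seed bits. These are in particular ReLU networks with one hidden layer and Boolean seeds.
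- **(Fully measured)** Polynomial-size circuits of arbitrary one- and two-qubit gates, all of whose qubits are measured and output. The prepared state differs from $|\psi_{\mathcal D_C}\rangle$ only in the signs of its amplitudes.

*Proof.* **Local.** Each bit of a sample of $\mathcal D_A$ is computed from the seed by a polynomial-size branching program. For a codeword bit, the program reads the relevant tag bit and accumulates an inner product in $\mathbb Z_q$. It then determines the noise by comparing $\lambda^2$ seed bits with $k$ fixed thresholds.

Replace each bit by the entries of $XL(\omega)Y$ on or above the diagonal, using fresh $X$ and $Y$. In any matrix of $\mathcal H_\ell$, the cofactor of the upper right entry is $1$. Replacing that entry by the determinant is therefore an efficient bijection with an efficient inverse. By Fact 3, this step is a re-encoding.

Each new bit is a sum $T_1+\dots+T_c$ of polynomially many monomials of degree at most three in the enlarged seed. Following Applebaum et al., replace it by the $2c$ bits
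$$(T_i+v_i)_{i=1}^c,\qquad(b_{i-1}+v_i+b_i)_{i=1}^c.$$
Here $b_0=b_c=0$, and the other $v_i,b_i$ are fresh uniform bits. For every value of the earlier seed, the first $2c-1$ outputs are uniform and the parity of all $2c$ is the original bit. This is again a re-encoding, and every output now depends on at most four seed bits.

Finally, a Boolean function of four bits is a sum of at most sixteen indicators of assignments. Each indicator equals $\max(0,1-\text{Hamming distance to the assignment})$, which is one ReLU unit.

**Fully measured.** Prepare uniform superpositions over $u$ and $s$, together with $\sum_e\sqrt{\nu^d(e)}|e\rangle$. Add $A_u^\top s$ to the last register in place, and apply a Hadamard gate to every qubit of $s$. Each operation is a product of polynomially many unitaries on $O(\log q)$ qubits. The circuit thus has polynomial size and needs no ancillas.

For good $A$, the example $x$ determines $s$. Writing $y$ for the final content of the $s$ register, the amplitude of $(x,y)$ is
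$$(-1)^{y\cdot s(x)}\,q^{-\lambda/2}\sqrt{\mathcal D_A(x)},$$
where the inner product is taken between bit strings. The output distribution is $\mathcal D_A$ times a uniform distribution, which is a re-encoding. ∎

**Discussion.** Some bound on the verifier's running time is necessary, since an unbounded verifier can compute $\mathcal D_C$ and prepare its qsample. The proof also uses the efficiency of the honest prover. It does not cover verifiers who receive trusted qsamples during training.

## 5 Future Work

Under SIS, efficient certification needs more than an accurate sampler. A circuit that prepares the qsample supplies what is missing, and it would be useful to know whether something weaker does. One candidate is a sampler together with an efficient algorithm for its probabilities, which our construction does not provide.

Two further questions concern the example itself. Can SIS be replaced by a general assumption, such as average-case quantum hardness in SZK? Can four seed bits per output be reduced to three or two?
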